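\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Bound on the Number of X3SAT Solutions\\
in Terms of the Max Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A solution of an X3SAT formula makes exactly one literal true in each clause,
and each clause has at most three literals. Hoi, Jain and Stephan attach to
such a formula a polynomial whose constant term is the number $N$ of solutions
and whose degree is the maximum Hamming distance $k$ between two solutions.
We ask how large $N$ can be for a given $k$ when the number of variables is
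unrestricted. Call a formula proper if every variable occurs in some clause
and no variable occurs twice in one clause. We show that for proper X3SAT
formulas the maximum of $N$ is exactly $3^{k/2}$ for even $k$ and
$4\cdot 3^{(k-3)/2}$ for odd $k\geq 3$. For these formulas, two independent
uniformly random solutions have expected distance at least $\frac43\log_3 N$,
which is also sharp. For proper formulas with at most $t\geq 3$ literals per
clause we prove $N\leq t^{k/2}$ and determine when equality holds.
\end{abstract}

\section{Introduction}

The exact satisfiability problem XSAT asks for an assignment under which each
clause of a formula has one true literal and no more. We write X$t$SAT when
the clauses have at most $t$ literals. Formulas without negations describe the
perfect matchings of a hypergraph: the variables are the edges, the clauses
are the vertices and $t$ bounds the degree.

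There are two common ways to measure how much choice a formula leaves. One is
the number $N$ of its solutions. The other, which matters when diverse
solutions are wanted, is the maximum Hamming distance $k$ between two
solutions. For ordinary satisfiability the second does not control the first.
Indeed, the 2-CNF formula which allows at most one of $n$ variables to be true
has $N=n+1$ and $k=2$. The same happens for XSAT with long clauses, as a single
clause with $n\geq 2$ literals has $N=n$ and $k=2$.

Both measures have been studied algorithmically. The maximum distance problem
was considered by Crescenzi and Rossi \cite{CR02} and by Angelsmark and
Thapper \cite{AT04}, and for XSAT by Dahll\"of \cite{Dah05}. Hoi, Jain and
Stephan \cite{HJS19} solved it for X3SAT in time $O(1.3298^n)$. Their algorithm
computes the \emph{HD-polynomial}, which counts the pairs of solutions at each
distance. They later counted X3SAT solutions in time $O(1.1120^n)$
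\cite{HJS20}, and a recent preprint announces subexponential time counting for
XSAT \cite{CJZ26}. For diverse solutions of other types of formulas, see
\cite{ABGLS24,GIKKOS24,MMR24}. On the extremal side, Kleitman \cite{Kle66}
found the largest size of a subset of $\{0,1\}^n$ of diameter $k$; for
$k\geq 2$ it grows with $n$.

The numbers $N$ and $k$ are the constant term and the degree of the
HD-polynomial. In this paper we ask how large the constant term can be when
only the degree is known. To our knowledge, this question has not been
considered before. We call a formula \emph{proper} if every variable occurs in
some clause and no clause contains a variable twice. For satisfiable proper
formulas, with any number of variables, we prove the following.
\begin{enumerate}[(a)]
\item For X$t$SAT with $t\geq 3$ we have $N\leq t^{k/2}$. Equality holds
exactly when the formula, after removal of the variables of constant value,
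consists of disjoint clauses of length $t$ (Theorem~\ref{th:general}).
\item For X3SAT, the largest possible $N$ is $3^{k/2}$ for even $k$ and
$4\cdot 3^{(k-3)/2}$ for odd $k\geq 3$ (Theorem~\ref{th:three}).
\item For X3SAT, the average distance over all ordered pairs of solutions is at
least $\frac43\log_3 N$. Equality again holds exactly for disjoint clauses of
length three (Theorem~\ref{th:three}).
\end{enumerate}
For example, by (a), a hypergraph with nonempty edges, maximum degree at most
$t$ and $N\geq 1$ perfect matchings has two perfect matchings whose symmetric
difference contains at least $2\log_t N$ edges. Without properness, the sharp
bound for X3SAT is $N\leq 2^k$ (Corollary~\ref{co:free}).

Two ideas in the proof come from earlier work. Branching on two copies of the
formula at once is taken from \cite{HJS19}. Splitting a solution into minimal
ones, each of which is grown from one variable by bounded branching, is a
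method of Marx \cite{Mar05}; see also Krokhin and Marx \cite{KM12}.
Section~\ref{se:compare} shows that a direct use of the latter method gives
$t^k$, the square of the true bound.

\section{Basic Approach}

All formulas are satisfiable unless stated otherwise, and repeated clauses are
identified. Let $S$ be the solution set of $\phi$ and let $d(a,b)$ denote
Hamming distance. The HD-polynomial is
$$F(u)=\sum_{(a,b)\in S\times S}u^{d(a,b)}.$$
Thus $N=F(0)$ and $k=\deg F$, and the average distance is $\mu=F'(1)/F(1)$.
For formulas on disjoint sets of variables, the HD-polynomial of the
conjunction is the product of the HD-polynomials.

\begin{example}\label{ex:tight}
A clause with $t$ literals has HD-polynomial $t+t(t-1)u^2$. So $j$ disjoint
clauses of this length give $N=t^j$ and $k=2j$, and for $t=3$ they give
$\mu=4j/3$. The formula
$(x_1\vee x_2\vee x_3)\wedge(\neg x_1\vee x_4\vee x_5)$ has these solutions:
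\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$x_1$&$x_2$&$x_3$&$x_4$&$x_5$\\ \hline
1&0&0&1&0\\ \hline
1&0&0&0&1\\ \hline
0&1&0&0&0\\ \hline
0&0&1&0&0\\ \hline
\end{tabular}
\end{center}
Its HD-polynomial is $4+4u^2+8u^3$. Adding disjoint clauses of length three
gives $N=4\cdot 3^{(k-3)/2}$ for every odd $k\geq 3$.
\end{example}

To prove $N^2\leq t^k$, we keep two sets $A,B$ of solutions, both initially
equal to $S$. We repeatedly fix variables to opposite values in $A$ and $B$.
For each such variable we can afford to lose a factor $t$ in $|A||B|$. Suppose,
for instance, that the $t$ literals of a clause are equally likely to be true.
Making one of them true in $A$ and another one true in $B$ then loses a factor
$t^2$ and produces two differences. However, no clause need allow an
affordable step of this kind.

\begin{example}\label{ex:stuck}
Take variables $y_1,\ldots,y_M$ and $w_{ij}$, and clauses
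$(\neg w_{ij}\vee y_i\vee y_j)$, for $1\leq i<j\leq M$. At most one $y_i$ can be
true and the $y_i$ determine the $w_{ij}$, so $N=M+1$. Each variable is true in
at most two solutions. Hence the first difference already costs a factor of at
least $(M+1)/2$.
\end{example}

We show that whenever no affordable step exists, every variable is strongly
biased, as in Example~\ref{ex:stuck}. The majority values then form a solution,
and every minimal departure from this solution changes many variables. A
counting argument turns this into the required bound, which in this situation
is met even by a random pair from $A\times B$.

\section{The Bound for Clauses of Length at Most $t$}

In this section $t\geq 3$ and $\phi$ is a proper X$t$SAT formula. We begin by
fixing some terms.

\begin{definition}
\begin{enumerate}[(a)]
\item A \emph{face} is a nonempty set which consists of all the solutions
extending some partial assignment. Probabilities on a face refer to the uniform
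distribution.
\item For a face $A$, let $V(A)=\sum_v p_v(1-p_v)$, where $p_v$ is the
probability that the variable $v$ is true. Note that $\mu=2V(S)$.
\item To \emph{trim} $\phi$ to a face $A$, remove all variables which are
constant on $A$: drop the clauses with a constantly true literal, and delete the
constantly false literals from the other clauses. The \emph{trimmed formula}
of $\phi$ is the result for $A=S$. A proper formula without constant variables
is called \emph{trimmed}.
\item A face is \emph{lopsided} if in every clause all literals but one are
true with probability less than $\frac{1}{t(t-1)}$. The remaining literal then
has probability more than $1-\frac1t$.
\end{enumerate}
\end{definition}

All variables of a dropped clause are constant on $A$. So trimming gives a
proper formula, and its solution set is $A$ without the constant coordinates.

\subsection{Lopsided Faces}

Put
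$$\lambda_t=\max\left\{\frac{t(t-1)}{t^2-t-1}\ln(t-1),\ \
\frac{t}{t-1}\cdot\frac{1+\ln(t+1)}{t+1}\right\}.$$
The first term is at most
$\ln(t-1)+\frac{t-2}{t^2-t-1}<\ln(t-1)+\frac1t<\ln t$. The second term decreases
with $t$. For $t=3$ the two terms are $0.831\ldots$ and $0.894\ldots\,$. Hence
\begin{equation}\label{eq:lambda}
\lambda_t<\ln t\ \text{ for all }t\geq 3,\qquad\text{and}\qquad\lambda_3<0.9.
\end{equation}

\begin{propo}\label{pr:lopsided}
Every lopsided face $A$ satisfies $\ln|A|\leq\lambda_t V(A)$.
\end{propo}

\begin{proof}
After trimming, we may assume that $A=S$ and that no variable is constant.
Every variable occurs in a clause. So, after negating some variables throughout
the formula, we have $p_v<1/t$ for all $v$. Each clause now has the form
$(\neg w\vee y_1\vee\ldots\vee y_j)$, where $1\leq j\leq t-1$ and
$p_{y_i}<\frac1{t(t-1)}$. It expresses the equation
$$w=y_1+\ldots+y_j.$$
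Call $w$ the \emph{head} of the clause and $y_1,\ldots,y_j$ its \emph{options}.

Identify an assignment with its set of true variables. As the equations are
homogeneous, $\emptyset$ is a solution, the union of two disjoint solutions is
a solution, and $s\setminus K$ is a solution whenever $K\subseteq s$ are
solutions. Call a minimal nonempty solution an \emph{atom}. Every solution $s$
is then a disjoint union of atoms; fix one such set $D(s)$ of atoms for each
$s$.

Draw an arc from the head of each clause to each of its options. Choose one
variable from each strongly connected component which no arc enters from
outside. Call the chosen variables \emph{roots}, and let $Q$ be the set of
roots. Every variable is reachable from a root. A solution containing $v$
contains every variable from which $v$ is reachable. Consequently, two
solutions which intersect have a root in common. Furthermore, every variable
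outside $Q$ is an option of some clause. Writing $r=\sum_{v\in Q}p_v$ and
$c=\sum_{v\notin Q}p_v$, we get
\begin{equation}\label{eq:var}
V(A)\geq\Big(1-\frac1{t(t-1)}\Big)c+\Big(1-\frac1t\Big)r.
\end{equation}

\smallskip\noindent
\emph{Step 1: every atom $K$ satisfies $\sum_{v\in K\cap Q}p_v\geq 1$ and
$|K\cap Q|\geq t+1$.}
The map $s\mapsto s\cup K$ is a bijection from the solutions disjoint from $K$
to the solutions containing $K$. Let $\pi$ be the common probability of these
two events, and let $\rho=|K\cap Q|\geq 1$. Every other solution contains at
least one root of $K$. Taking the expectation of $|s\cap K\cap Q|$ gives
$$\sum_{v\in K\cap Q}p_v\geq\rho\pi+(1-2\pi).$$
If $\rho=1$, the right side is $1-\pi\geq\frac12$, which contradicts $p_v<1/t$.
So $\rho\geq 2$ and the sum is at least $1$. Each term is less than $1/t$, and
thus $\rho\geq t+1$.

\smallskip\noindent
\emph{Step 2: with $\omega(K)=(t-1)^{-|K\setminus Q|}$, every variable $v$
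satisfies $\sum_{K\ni v}\omega(K)\leq 1$, the sum being over atoms.}
Grow a random set $X$ from $\{v\}$ by the following rules, where (i) has
priority, until neither rule applies.
\begin{enumerate}[(i)]
\item If $X$ contains an option of a clause but not its head, add the head.
\item Take the first clause whose head is in $X$ and which has no option in
$X$. Add one of its options, chosen uniformly at random.
\end{enumerate}
Rule (ii) never adds a root. Indeed, suppose that a root $y$ is an option of a
clause with head $w\in X$. Then $w$ and $y$ lie in the same strongly connected
component, so rule (i) has already put $y$ into $X$.

Let $K$ be an atom containing $v$. As long as $X\subseteq K$, rule (i) stays
inside $K$, and rule (ii) stays inside $K$ with probability at least
$1/(t-1)$. Rule (ii) is used at most $|K\setminus Q|$ times on such a run. If the
process stops with $X\subseteq K$, then $X$ is a nonempty solution, and so
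$X=K$. Hence the outcome is $K$ with probability at least $\omega(K)$, which
proves the claim.

\smallskip\noindent
\emph{Step 3: counting.} Steps 1 and 2 give
$$\sum_K\omega(K)\leq\sum_K\omega(K)\sum_{v\in K\cap Q}p_v
=\sum_{v\in Q}p_v\sum_{K\ni v}\omega(K)\leq r.$$
Give the solution $s$ the weight $W(s)=\prod_{K\in D(s)}\frac{\omega(K)}{t+1}$.
As $D(s)$ determines $s$,
$$\sum_s W(s)\leq\prod_K\Big(1+\frac{\omega(K)}{t+1}\Big)\leq e^{r/(t+1)}.$$
By Step 1 we have $|D(s)|\leq|s\cap Q|/(t+1)$, and therefore
$$-\ln W(s)\leq|s\setminus Q|\ln(t-1)+|s\cap Q|\,\frac{\ln(t+1)}{t+1}.$$
Jensen's inequality for a uniformly random $s\in A$ now yields
$$\ln|A|\leq\ln\sum_s W(s)-\mathbb{E}[\ln W(s)]
\leq c\ln(t-1)+r\,\frac{1+\ln(t+1)}{t+1}.$$
By \eqref{eq:var}, this is at most $\lambda_tV(A)$.
\end{proof}

\subsection{Branching on Two Faces}

Given faces $A$ and $B$, call a variable \emph{open} if it is nonconstant on at
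least one of them. Call a clause open if it contains an open variable. Let
$\Delta(A,B)$ be the largest number of open variables on which some $a\in A$
and $b\in B$ differ.

\begin{propo}\label{pr:pair}
All faces $A,B$ satisfy $|A||B|\leq t^{\Delta(A,B)}$.
\end{propo}

\begin{proof}
We use induction on $|A|+|B|$. If no variable is open, then $|A|=|B|=1$.
Suppose that $A'\subseteq A$ and $B'\subseteq B$ are faces on which $g\geq 1$
open variables of $(A,B)$ take opposite constant values. Then
$|A'|+|B'|<|A|+|B|$ and $\Delta(A,B)\geq\Delta(A',B')+g$. So we are done if
$|A'||B'|\geq t^{-g}|A||B|$.

For an open clause with literals $\ell_1,\ell_2,\ldots$, let $p_i$ and $q_i$ be
the probabilities of $\ell_i$ on $A$ and on $B$. We use the first of the
following cases which applies.

\smallskip\noindent
\emph{Case 1: some open clause has a literal with $\{p_i,q_i\}=\{0,1\}$.}
Say $p_i=1$ and $q_i=0$. Choose $j$ with $q_j\geq 1/(t-1)$. All literals of the
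clause are constant on $A$. As the clause is open, $q_j<1$, so the variable of
$\ell_j$ is open. Keep $A$, make $\ell_j$ true in $B$ and take $g=1$.

\smallskip\noindent
\emph{Case 2: some open clause has $p_iq_j\geq t^{-2}$ with $i\neq j$.}
Here $p_i>0$ and $q_i<1$. As Case 1 does not apply, the variable of $\ell_i$ is
open. The same holds for $\ell_j$. Make $\ell_i$ true in $A$, make $\ell_j$ true
in $B$ and take $g=2$.

\smallskip\noindent
\emph{Case 3: every open clause has $p_iq_j<t^{-2}$ for all $i\neq j$.}
We claim that $A$ and $B$ are lopsided. Only open clauses need to be checked.
Number the literals of such a clause so that $p_1\geq 1/t$. Summing over the
other literals gives
$$p_1(1-q_1)<\frac{t-1}{t^2}\qquad\text{and}\qquad
q_1(1-p_1)<\frac{t-1}{t^2}.$$
If $p_1\leq 1-1/t$, then $p_1(1-p_1)\geq(t-1)/t^2$, and the two inequalities
would give both $q_1>p_1$ and $q_1<p_1$. So $p_1>1-1/t$, and the first
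inequality gives $q_1>1-1/t$. For $j\neq 1$, the bounds $p_jq_1<t^{-2}$ and
$p_1q_j<t^{-2}$ now give $p_j,q_j<\frac1{t(t-1)}$. This proves the claim.

Choose $a\in A$ and $b\in B$ independently. If a variable is true with
probabilities $p$ on $A$ and $q$ on $B$, then $a$ and $b$ differ on it with
probability $p+q-2pq\geq p(1-p)+q(1-q)$. Summing over the open variables and
using Proposition~\ref{pr:lopsided} and \eqref{eq:lambda}, we obtain
$\Delta(A,B)\geq V(A)+V(B)\geq\log_t(|A||B|)$.
\end{proof}

\subsection{Overall Bound and the Case of Equality}

Let $R=t^k/N^2$. Proposition~\ref{pr:pair} with $A=B=S$ says that $R\geq 1$.
The next proposition allows us to improve this by inspecting a few variables.
For an assignment $\sigma$ to $g$ variables, let $\bar\sigma$ be the opposite
assignment to the same variables, and let $P(\sigma)$ be the fraction of the
solutions which extend $\sigma$. Define the \emph{yield} of $\sigma$ as
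$Y(\sigma)=t^gP(\sigma)P(\bar\sigma)$.

\begin{propo}\label{pr:yield}
Suppose that $Y(\sigma)>0$.
\begin{enumerate}[\rm(a)]
\item We have $R\geq Y(\sigma)$.
\item Suppose that a clause contains exactly one variable of $\sigma$, and let
$\tau\in\{\sigma,\bar\sigma\}$ make its literal false. Extend $\tau$ by making
true the literal of this clause which is most likely given $\tau$. Then
$P(\tau)$ falls by a factor of at most $t-1$ and $P(\bar\tau)$ is unchanged.
In particular, the yield increases.
\item If no clause contains exactly one variable of $\sigma$, then
$P(\sigma)=P(\bar\sigma)$.
\end{enumerate}
\end{propo}

\begin{proof}
For (a), let $A$ and $B$ be the faces given by $\sigma$ and $\bar\sigma$. Then
$k\geq g+\Delta(A,B)$, and Proposition~\ref{pr:pair} applies. For (b), one of
the at most $t-1$ other literals of the clause is true in each solution
extending $\tau$, while all of them are false in each solution extending
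$\bar\tau$. For (c), each of $\sigma,\bar\sigma$ makes at most one literal of a
clause true. So a clause containing variables of $\sigma$ contains exactly two,
and each of $\sigma,\bar\sigma$ makes one of these two literals true. Flipping
the variables of $\sigma$ is therefore a bijection between $A$ and $B$.
\end{proof}

\begin{theorem}\label{th:general}
Let $t\geq 3$. A satisfiable proper X$t$SAT formula with maximum Hamming
distance $k$ has at most $t^{k/2}$ solutions. Equality holds if and only if its
trimmed formula consists of $k/2$ variable-disjoint clauses of length $t$.
\end{theorem}

\begin{proof}
In view of Example~\ref{ex:tight}, it remains to consider a trimmed formula
with $R=1$ and $k>0$. The face $S$ is not lopsided, since otherwise
$2\ln N\leq\lambda_t\mu<k\ln t$. By the computation in Case 3 above, some clause
$C$ therefore has literals $\ell_i\neq\ell_j$ with $p_ip_j\geq t^{-2}$.

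The assignment $\ell_i=1,\ell_j=0$ has yield $t^2p_ip_j\geq 1$. By
Proposition~\ref{pr:yield}(a) and (b), no clause contains exactly one of its two
variables. By (c), $p_i=p_j\geq 1/t$. Part (a) also gives $t^2p_ip_l\leq 1$ for
all $l\neq i$. Hence all literals of $C$ have probability at most $1/t$, which
means that there are $t$ of them and each has probability $1/t$.

The argument thus applies to every pair of literals of $C$. So a clause which
shares a variable with $C$ has the same variables as $C$. Its $t$ literals have
probabilities in $\{\frac1t,1-\frac1t\}$ which add up to $1$, so it equals $C$.
Removing $C$ and its variables leaves a trimmed formula with $R=1$, and
induction completes the proof.
\end{proof}

\begin{corollary}\label{co:free}
Every satisfiable X3SAT or X4SAT formula, proper or not, has $N\leq 2^k$. This
bound is attained for every $k$.
\end{corollary}

\begin{proof}
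Remove the constant variables as in trimming. A remaining clause with a
repeated variable must be $(x\vee\neg x)$ and can be dropped. What is left is a
proper formula together with some number $f$ of unconstrained variables. Each
of these doubles $N$ and adds one to $k$, so $N\leq 2^f4^{(k-f)/2}=2^k$. The
clauses $(x_i\vee\neg x_i)$ for $i=1,\ldots,k$ give equality.
\end{proof}

\section{Odd Distances and the Average Distance for X3SAT}

From here until Theorem~\ref{th:three}, let $t=3$. Write $V=V(S)$ and
$\Lambda=\frac32\ln 3=1.6479\ldots\,$. Entropies are in natural units, and
$h(p)=-p\ln p-(1-p)\ln(1-p)$. We use Tops{\o}e's inequality
$h(m)\leq(4m(1-m))^{1/\ln 4}\ln 2$ for $0\leq m\leq 1$ \cite{Top01}. As
$1/\ln 4>2/3$, it implies
\begin{equation}\label{eq:topsoe}
h(m)\leq(4m(1-m))^{2/3}\ln 2.
\end{equation}

A formula is \emph{connected} if the graph which joins variables occurring in a
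common clause is connected. Over the components, $R$ is multiplicative, and
$\ln N$ and $V$ are additive. A single clause of length three has $R=1$ and
$\ln N=\Lambda V$.

\begin{propo}\label{pr:three}
Let $\phi$ be a connected trimmed X3SAT formula with $n\geq 1$ variables which
is not a single clause of length three. Then $R\geq 27/16$ and
$\ln N<\Lambda V$.
\end{propo}

The proof is by induction on $n$ and takes up the four cases below. In each
case we assume that the earlier ones do not apply. The induction hypothesis
gives $\ln|A|\leq\Lambda V(A)$ for every face $A$ on which some variable is
constant. Hence, for the second assertion, it suffices to find a nonempty set
$U$ of variables with
\begin{equation}\label{eq:local}
H(s_U)<\Lambda\sum_{v\in U}p_v(1-p_v),
\end{equation}
where $s_U$ is the restriction of a random solution to $U$. To see this, let
$A$ be the random face determined by $s_U$. Then
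$\ln N=H(s_U)+\mathbb{E}[\ln|A|]$, and
$\mathbb{E}[V(A)]\leq\sum_{v\notin U}p_v(1-p_v)$ by the law of total variance.

\subsection{Case 1: Two Linked Variables}

Suppose that $y=x$ in all solutions or $y=\neg x$ in all solutions, for
different variables $x,y$. Substitute for $y$. As no variable is constant, a
clause containing both $x$ and $y$ becomes $(x\vee\neg x)$, and we drop it. The
new formula $\phi'$ is connected, has no constant variables and has the same
$N$. Its maximum distance is at most $k$, and its value of $V$ is smaller.

If $\phi'$ has only one variable, then $N=2$, $k=2$ and $V=1/2$, so $R=9/4$ and
$\ln N<\Lambda V$. Otherwise $\phi'$ is proper, and $\ln N<\Lambda V$ follows by
induction. If $\phi'$ is a single clause of length three, then $N=3$ and $k=3$,
so $R=3$. For every other $\phi'$, induction gives $R\geq 27/16$.

If Case 1 does not apply, then every clause has three literals. Also, as in
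\cite{HJS19}, different clauses share at most one variable. Indeed, consider a
clause $(x\vee y\vee z)$, where $x,y,z$ are literals. A second clause
$(x\vee y\vee w)$ forces $z=w$, a clause $(x\vee\neg y\vee w)$ forces $x=0$, and
a clause $(\neg x\vee\neg y\vee w)$ forces $x=\neg y$. Call a variable
\emph{shared} if it occurs in at least two clauses. As $\phi$ is connected and
has at least two clauses, every clause contains a shared variable.

\subsection{Case 2: A Shared Variable with Probability in
$[\frac2{15},\frac{13}{15}]$}

Let $x$ be such a variable, occurring in the clauses $C$ and $C'$. After
negating $x$ if necessary, $p=p_x$ lies in $[\frac2{15},\frac12]$. Let
$\alpha\in\{p,1-p\}$ be the probability that the literal of $x$ in $C$ is false.
Given this event, let the other two literals of $C$ have probabilities $m$ and
$1-m$, where $m\geq\frac12$. Define $\alpha'$ and $m'$ in the same way for $C'$,
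and name the clauses so that $m\geq m'$.

\smallskip\noindent
\emph{The maximum distance.} Start with the assignment $x=1$. Apply
Proposition~\ref{pr:yield}(b) to $C$, then to $C'$, and then to further clauses
as long as possible. Suppose that $\tau$ is the side with $x=1$ in $i$ of the
steps and the side with $x=0$ in $j$ of them, so $i+j\geq 2$. By (c), both
sides end with the same probability $\pi$. We have
$$\pi\geq p\,2^{-i},\qquad\pi\geq(1-p)2^{-j},\qquad R\geq 3^{1+i+j}\pi^2.$$
There are four possibilities.
\begin{enumerate}[(i)]
\item $j\leq 1$. Then $\pi\geq 1/4$, and so $R\geq 27/16$.
\item $i+j\geq 4$. Then $R\geq 3p(1-p)(3/2)^4>27/16$, because
$p(1-p)\geq 26/225>1/9$.
\item $(i,j)=(1,2)$. Then $\pi\geq\max\{p/2,(1-p)/4\}\geq 1/6$, and so
$R\geq 9/4$.
\item $i=0$ and $j\in\{2,3\}$. Then $\pi=p$, and we are done unless
$3^{1+j}p^2<27/16$. So assume $p<1/4$ if $j=2$, and $p<0.145$ if $j=3$. The first
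step has conditional probability $m$, which gives $p\geq(1-p)m\,2^{1-j}$. For
both values of $j$ it follows that $\frac12\leq m'\leq m<0.7$.

As $i=0$, the variable $x$ is unnegated in both clauses, say
$C=(x\vee y\vee z)$ and $C'=(x\vee y'\vee z')$. After exchanging the names of
$y'$ and $z'$ if necessary, the literals $y$ and $y'$ have nonnegative covariance
given $x=0$. The same then holds for $z$ and $z'$. So the assignment
$y=y'=1$, $z=z'=0$ has yield at least
$$81(1-p)^2\,m(1-m)\,m'(1-m')>81\cdot(3/4)^2\cdot 0.21^2>2.$$
\end{enumerate}

\noindent
\emph{The average distance.} Let $U$ consist of the five variables of $C$ and
$C'$. Then
$$H(s_U)\leq h(p)+\alpha h(m)+\alpha'h(m').$$
With $\eta=4m(1-m)$, the variances of the two variables of $C$ other than $x$
add up to $p(1-p)+\alpha^2\eta/2$. We claim that
\begin{equation}\label{eq:G}
G:=\alpha\,\eta^{2/3}\ln 2-\Lambda\alpha^2\eta/2\ \leq\ \tfrac34\alpha(1-\alpha).
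\end{equation}
If $\alpha\leq\frac12$, then $G$ increases with $\eta$ on $[0,1]$, because
$\frac23\ln 2>\Lambda/4$. Thus
$G\leq\alpha\ln 2-\Lambda\alpha^2/2\leq\alpha(1-\alpha)\ln 2$. If
$\frac12\leq\alpha\leq\frac{13}{15}$, then maximising over all $\eta\geq 0$ gives
$$G\leq\frac{16(\ln 2)^3}{27\Lambda^2\alpha}<\frac{0.075}{\alpha}
\leq\tfrac34\alpha(1-\alpha).$$
The last step holds since $\alpha^2(1-\alpha)$ is unimodal and exceeds $1/10$ at
both ends of the interval. This proves \eqref{eq:G}.

Note that $\alpha(1-\alpha)=p(1-p)$. Applying \eqref{eq:topsoe} and
\eqref{eq:G} to both clauses gives
$$H(s_U)-\Lambda\sum_{v\in U}p_v(1-p_v)\leq h(p)-(3\Lambda-\tfrac32)\,p(1-p).$$
The function
$\frac{h(p)}{p(1-p)}=\sum_{l\geq 0}\frac{p^l+(1-p)^l}{l+1}$ decreases on
$(0,\frac12]$, and its value at $p=2/15$ is $3.398\ldots\,$. As
$3\Lambda-\frac32=3.443\ldots$, condition \eqref{eq:local} holds.

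\subsection{Case 3: A Clause with Two Likely Unshared Literals}

Suppose that a clause $(x\vee y\vee z)$ has literals $y,z$ whose variables are
not shared, and that the literal $x$ has probability $p<2/15$. By
Proposition~\ref{pr:yield}(c), both $y$ and $z$ have probability
$(1-p)/2>13/30$. The assignment $y=1$, $z=0$ therefore gives
$R>9\cdot(13/30)^2=1.69>27/16$.

Let $U$ consist of the three variables of the clause. Condition
\eqref{eq:local} then reads
$$f(p):=\Lambda(1-p)(1+3p)/2-h(p)-(1-p)\ln 2>0.$$
On $(0,\frac2{15}]$ we have $f''(p)=\frac1{p(1-p)}-3\Lambda>0$. Moreover,
$f'(\frac2{15})=\frac35\Lambda-\ln\frac{13}4<0$. So $f$ decreases on this
interval, and $f(p)\geq f(\frac2{15})=0.006\ldots>0$.

\subsection{Case 4: The Remaining Formulas}

Now every literal of a shared variable has probability below $2/15$ or above
$13/15$. Consider any clause. If it contains a literal with probability above
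$13/15$, then its other two literals have probability below $2/15$. Otherwise,
as Case 3 does not apply, it contains at least two shared variables, and their
literals have probability below $2/15$. Since $2/15<1/6$, the face $S$ is
lopsided.

Proposition~\ref{pr:lopsided} and \eqref{eq:lambda} give
$\ln N\leq 0.9V<\Lambda V$, and hence $2\ln N\leq 0.9\mu\leq 0.9k$. Two solutions
which differ on a shared variable also differ on a second variable in each of
its clauses, so $k\geq 3$. Thus
$\ln R\geq 3(\ln 3-0.9)>0.59>\ln(27/16)$. This completes the proof of
Proposition~\ref{pr:three}.\qed

\subsection{Overall Bounds for X3SAT}

Apply Proposition~\ref{pr:three} to the components of the trimmed formula. The
inequality $R\geq 27/16$ says that $N\leq 4\cdot 3^{(k-3)/2}$. As $\mu=2V$, the
inequality $\ln N<\Lambda V$ says that $\mu>\frac43\log_3N$. Together with
Example~\ref{ex:tight}, this gives the following result.

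\begin{theorem}\label{th:three}
Let $\phi$ be a satisfiable proper X3SAT formula with $N$ solutions, maximum
Hamming distance $k$ and average Hamming distance $\mu$. If its trimmed formula
consists of variable-disjoint clauses of length three, then $N=3^{k/2}$ and
$\mu=\frac43\log_3N$. Otherwise
$$N\leq 4\cdot 3^{(k-3)/2}\qquad\text{and}\qquad\mu>\tfrac43\log_3N.$$
In particular, the largest possible $N$ is $3^{k/2}$ for even $k$ and
$4\cdot 3^{(k-3)/2}$ for odd $k\geq 3$.
\end{theorem}

The value $k=1$ does not occur for proper formulas, as flipping one variable of
a solution violates a clause.

\section{Comparing with Known Methods}\label{se:compare}

\begin{remark}
For even $k<n$, Kleitman's theorem \cite{Kle66} gives
$N\leq\sum_{i\leq k/2}\binom ni$. A bound independent of $n$ can be derived from
the method of Marx \cite{Mar05} as follows. Trim the formula and negate
variables so that $\emptyset$ is a solution. All solutions then have size at
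most $k$. Let $M$ be a largest one. Given a solution $s$, apply the rules of
Step 2 in Proposition~\ref{pr:lopsided} to $X=s\cap M$, always choosing inside
$s$. The result is $s$, since otherwise $M\cup(s\setminus X)$ would be a
solution larger than $M$. At most $k-|s\cap M|$ choices are made, so
$$N\leq\sum_{i}\binom ki(t-1)^{k-i}=t^k.$$
This argument only uses the distances from one solution. Moving both solutions
halves the exponent.
\end{remark}

\begin{remark}
Hoi, Jain and Stephan \cite{HJS19} close by asking whether the maximum distance
is easier to compute than the whole HD-polynomial. For proper X$t$SAT formulas
with small $k$, Theorem~\ref{th:general} limits the possible gain. A
depth-first search over the variables, pruned by satisfiability tests, lists all
solutions with $O(nN)\leq O(n\,t^{k/2})$ tests. Comparing at most $t^k$ pairs then
gives the HD-polynomial.

One need not know $k$ in advance. Given $d\geq 1$, put $L=t^{(d-1)/2}$ and stop
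the search when, for the first time, a completely explored subtree has more than
$L$ solutions. These solutions form a face of size at most $2L$, and by
Proposition~\ref{pr:pair} two of them have distance at least $d$. Up to this
point, the solutions found lie in at most $n+1$ subtrees with at most $2L$
solutions each. Hence $O(n^2t^{d/2})$ tests and $O(t^d)$ comparisons produce either
a pair of solutions at distance at least $d$ or the whole HD-polynomial.
\end{remark}

\section{Conclusion and Future Work}

For exact satisfiability with clauses of bounded length, the degree of the
HD-polynomial bounds its constant term, whatever the number of variables. For
proper formulas we found the exact bound for all even degrees, and in the case
of X3SAT also for all odd degrees. Disjoint clauses are extremal for the maximum
distance, and in the case of X3SAT also for the average distance.

Some questions about proper formulas remain open. For $t\geq 4$ we have not
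determined the exact maximum of $N$ for odd $k$, and we have not proved the
natural analogue $\mu\geq\frac{2(t-1)}{t}\log_tN$ of the bound on the average.
For X3SAT one may also ask whether
$$\frac{F(u)}{N^2}\geq\Big(\frac{1+2u^2}{3}\Big)^{\log_3N}
\qquad\text{for all }u\geq 1.$$
The bounds $\mu\geq\frac43\log_3N$ and $k\geq 2\log_3N$ are the limiting cases
$u\to 1$ and $u\to\infty$ of this inequality.

\begin{thebibliography}{99}

\bibitem{AT04}
O.~Angelsmark and J.~Thapper.
Algorithms for the maximum Hamming distance problem.
In \emph{Recent Advances in Constraints (CSCLP 2004)}, Springer, 2005.

\bibitem{ABGLS24}
P.~Austrin, I.~O.~Bercea, M.~Goswami, N.~Limaye and A.~Srinivasan.
Algorithms for the Diverse-$k$-SAT problem: the geometry of satisfying
assignments. arXiv:2408.03465, 2024.

\bibitem{CJZ26}
S.~Chen, T.~Jiang and Y.~Zhu.
Subexponential-time exact-one hitting set. arXiv:2611.00994, 2026.

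\bibitem{CR02}
P.~Crescenzi and G.~Rossi.
On the Hamming distance of constraint satisfaction problems.
\emph{Theoretical Computer Science}, 288:85--100, 2002.

\bibitem{Dah05}
V.~Dahll\"of.
Algorithms for Max Hamming exact satisfiability.
In \emph{ISAAC 2005}, pages 829--838, 2005.

\bibitem{GIKKOS24}
T.~Gima, Y.~Iwamasa, Y.~Kobayashi, K.~Kurita, Y.~Otachi and R.~Saito.
Computing diverse pair of solutions for tractable SAT. arXiv:2412.04016, 2024.

\bibitem{HJS19}
G.~Hoi, S.~Jain and F.~Stephan.
A fast exponential time algorithm for Max Hamming Distance X3SAT.
In \emph{FSTTCS 2019}. arXiv:1910.01293.

\bibitem{HJS20}
G.~Hoi, S.~Jain and F.~Stephan.
A faster exact algorithm to count X3SAT solutions.
In \emph{CP 2020}. arXiv:2007.07553.

\bibitem{Kle66}
D.~J.~Kleitman.
On a combinatorial conjecture of Erd\H{o}s.
\emph{Journal of Combinatorial Theory}, 1:209--214, 1966.

\bibitem{KM12}
A.~Krokhin and D.~Marx.
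On the hardness of losing weight.
\emph{ACM Transactions on Algorithms}, 8(2), 2012.

\bibitem{Mar05}
D.~Marx.
Parameterized complexity of constraint satisfaction problems.
\emph{Computational Complexity}, 14:153--183, 2005.

\bibitem{MMR24}
N.~Misra, H.~Mittal and A.~Rai.
On the parameterized complexity of Diverse SAT. arXiv:2412.09717, 2024.

\bibitem{Top01}
F.~Tops{\o}e.
Bounds for entropy and divergence for distributions over a two-element set.
\emph{Journal of Inequalities in Pure and Applied Mathematics}, 2(2),
Article 25, 2001.

\end{thebibliography}
\end{document}
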